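\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}_b}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{$\mathsf{SkAn\text{-}BiO}$}

\title{Tight Memory--Query Tradeoffs for\\ Lower-Level Agnostic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lower-level (LL) agnostic bilevel optimization, the learner can differentiate the upper-level (UL) objective but sees the LL problem only through its responses. A coordinate-wise hypergradient then costs $d_u+1$ responses, where $d_u$ is the UL dimension. We show that, for responses with a Lipschitz second derivative, this overhead is governed by memory. Let $d_l$ be the LL dimension, let $M$ be the number of bits kept between oracle calls, and let the target gradient norm $\epsilon$ be polynomially small. With $M=\widetilde\Theta(d_u)$, the optimal number of calls is $\widetilde\Theta(d_u\epsilon^{-2})$, so UL gradients give no worst-case advantage over function values. For $d_u^3\le M\le d_ud_l/\mathrm{polylog}$, it is
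\[
\widetilde\Theta\big((1+d_u^2/\sqrt M)\,\epsilon^{-2}\big).
\]
Up to logarithms, the white-box rate $\epsilon^{-2}$ is attainable from responses alone if and only if $M\ge\min\{d_u(d_u+d_l),\,d_u^4\}$. The upper bounds come from \alg{} (\underline{Sk}etched \underline{An}chor \underline{Bi}level \underline{O}ptimization), which reuses a sketched Jacobian over many steps. The lower bounds hold for all randomized algorithms with finite-precision queries, even when responses are exact. They rest on a new bound for computing a transposed matrix--vector product from forward products and bounded advice. We also show that the above formula fails when $M=d_u^{\theta}$ with $2<\theta<3$. The exact tradeoff between $d_u$ and $d_u^3$ bits remains open.
\end{abstract}

\section{Introduction}

In a bilevel problem, an upper-level (UL) decision is evaluated through the solution of a lower-level (LL) problem:
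\begin{equation}\label{eq:blo}
\min_{x\in\R^{d_u}}\ \ell(x)\triangleq f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\R^{d_l}}g(x,y).
\end{equation}
Write $J(x)$ for the Jacobian of $y^*$, and put $a(x)=\nabla_xf(x,y^*(x))$ and $v(x)=\nabla_yf(x,y^*(x))$. The hypergradient is
\begin{equation}\label{eq:hyper}
\nabla\ell(x)=a(x)+J(x)^\top v(x).
\end{equation}
When $g$ is smooth, strongly convex in $y$, and available to the learner, a point with $\|\nabla\ell(x)\|\le\epsilon$ can be found with $\tO(\epsilon^{-2})$ oracle calls and linear memory, in any dimension \cite{ji,cmz}.

Qiu, Khanduri and Liu \cite{qkl} study the \emph{LL agnostic} setting, in which a solver, simulator or opponent returns an approximation $\bar y(x)$ of $y^*(x)$ and $g$ stays hidden. A difference of two responses gives a forward product $J(x)e$, whereas Eq.~\eqref{eq:hyper} needs the adjoint product $J(x)^\top v$. Their method, $\mathsf{LeGo\text{-}BiO}$, therefore spends $d_u+1$ responses on every step. They regard this cost as a sign of intrinsic hardness, give no lower bound, and leave cheaper variants for future work. This raises the basic question about the model: \emph{can a learner that sees only responses be as efficient as one that knows $g$?}

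One adjoint product does require $\Omega(d_u)$ forward products \cite{dem}, but this does not settle the question. An optimizer needs many adjoint products with a slowly varying Jacobian, and it could learn that Jacobian and reuse it. Doing so means storing $d_ud_l$ numbers, which scalable bilevel methods are designed to avoid. The question is thus about the tradeoff between calls and memory.

We prove the following, with logarithmic factors suppressed and $M$ measured in bits.
\begin{itemize}
\item \textbf{An algorithm.} Given $M\ge d_u^2$, \alg{} uses $(1+d_u^2/\sqrt M)\epsilon^{-2}$ calls, plus a term of order $\epsilon^{-1}$. Neither bound depends on $d_l$ (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound for all randomized algorithms} (Theorem~\ref{thm:lower}). It matches \alg{} throughout $d_u^3\le M\le d_ud_l$. It also shows that $d_u\epsilon^{-2}$ calls are necessary when $M\approx d_u$.
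\item \textbf{The memory needed for the white-box rate.} For all pairs of dimensions, it is $\min\{d_u(d_u+d_l),d_u^4\}$ (Corollary~\ref{cor:main}). In particular, if $d_u\le d_l\le d_u^3$, one needs as much memory as the whole Jacobian occupies.
\item \textbf{Sharpness of the range.} For $M=d_u^\theta$ with $2<\theta<3$, an algebraic identity for matrix transposition beats the factor $d_u^2/\sqrt M$ polynomially (Theorem~\ref{thm:below}).
\end{itemize}

\section{Related Work}

Three bodies of work bear on these results.

{\bf 1) Optimization through black-box responses:}
Besides \cite{qkl}, methods that do not use the LL objective include two-point estimators for Stackelberg games \cite{mah} and inexact direct search \cite{dio}. The ingredients of \alg{} have precedents. Residuals are sketched in derivative-free least squares \cite{cfr}, derivative matrices are reused in lazy Hessian methods \cite{dcj}, and anchored gradients are corrected by a Hessian in variance reduction \cite{glb}. Sign sketches with limited independence are standard \cite{cw}. What is new here is the resulting tradeoff and its optimality.

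{\bf 2) Lower bounds for stationarity:}
Carmon et al.\ \cite{cdhs} prove the $\Omega(\epsilon^{-2})$ bound in high dimension using a chain of hidden directions. It has recently been obtained in fixed dimension \cite{zls,opw}. Xia and Yuan \cite{xy} prove that $\Omega(d\epsilon^{-2})$ exact function values are needed when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. They gate each link of a chain by a fresh hidden point in a workspace. We also use hidden directions and gates, and we arrange the chain recursively, as do \cite{xy,opw} in other ways. In our instance all gate locations come from a single Jacobian. A learner with enough memory pays for that Jacobian only once, so the hardness needs a different proof.

{\bf 3) Memory-constrained and transpose-free computation:}
Memory--query tradeoffs for first-order convex optimization were asked for in \cite{ws} and established in \cite{mssv}. The strongest bounds we know are those of \cite{mns}. They concern $M\lesssim d^2$ and a different oracle, although the expression $d^2/\sqrt M$ appears there too. Lower bounds for linear algebra without the transpose \cite{dem,hht} do not exceed the $d$ products that reveal the matrix. Our adjoint game is related to asymmetric communication complexity \cite{mnsw}, and it uses robustly independent vectors as in \cite{mssv}. Its main new step is a change of measure to a random integer subspace orthogonal to all queries. The Fourier estimate behind that step is modeled on Banaszczyk's \cite{ban}. Our transposition identity interpolates parity on the typical Hamming weights, an idea of Alman and Williams \cite{aw}; Hrube\v{s} \cite{hru} uses a related idea for sums of squares.

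\section{The \alg{} Algorithm}

\alg{} runs a coordinate sweep only occasionally, at an \emph{anchor} $x'$. Between sweeps it tracks how Eq.~\eqref{eq:hyper} changes, using one call per step. It has one parameter $\eta\in(0,1]$. Queries are rounded to $b$ binary places, as specified in Section~\ref{sec:asm}.

\paragraph{Sketched responses.}
Let $s=\lceil Cbd_u/\eta^2\rceil$ for a large universal constant $C$. If $s\ge d_l$, reset $s=d_l$ and take $S=I$. Otherwise let $S\in\R^{s\times d_l}$ have uniformly random, $40bd_u$-wise independent entries $\pm s^{-1/2}$. Such a matrix is generated by a seed of $\cO(bd_u\log d_l)$ bits. Each response and each gradient $\nabla_yf$ is multiplied by $S$ on arrival and then discarded.

\paragraph{Anchored pseudo-hypergradient.}
For $c\in\R^{d_l}$, let $\mathcal H(x)[c]$ be the Hessian of $\ip{c}{y^*(\cdot)}$ at $x$. The method keeps a second, rarely updated anchor $x^\circ$ and the $d_u\times d_u$ matrix $H=\mathcal H(x^\circ)[S^\top Sv(x^\circ)]$. Its estimate of $\nabla\ell(x)$ is
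\begin{equation}\label{eq:est}
h(x)=\nabla\ell(x')+\big(a(x)-a(x')\big)+\big(SJ(x')\big)^\top\big(Sv(x)-Sv(x')\big)+H(x-x').
\end{equation}
Both $\nabla\ell(x')$ and $SJ(x')$ come from one sweep of forward differences, of $f(x,\bar y(x))$ and $S\bar y(x)$ respectively. The matrix $H$ comes from second differences of $\ip{Sv(x^\circ)}{S\bar y(x)}$. The vectors $a$ and $v$ are evaluated with $\bar y$ in place of $y^*$.

\begin{algorithm}[ht]
\caption{The \alg{} algorithm.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\epsilon$ and $\eta$. Draw the seed of $S$ and set $x_0=0$.
\For{$t=0,\dots,\lfloor48\epsilon^{-2}\rfloor$}
\State \textbf{if} $t=0$ or $\|x_t-x^\circ\|>\eta$: set $x^\circ=x_t$ and compute $H$ \Comment{$\cO(d_u^2)$ calls}
\State \textbf{if} $x^\circ$ was just set or $\|x_t-x'\|>\epsilon/(64\eta)$: set $x'=x_t$ and sweep \Comment{$d_u+1$ calls}
\State Compute the numerical value $h_t$ of Eq.~\eqref{eq:est} at $x_t$ \Comment{one call}
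\State \textbf{if} $\|h_t\|\le3\epsilon/4$: \textbf{return} $x_t$
\State Let $x_{t+1}$ be the rounding of $x_t-\frac{\epsilon}{6}h_t/\|h_t\|$
\EndFor
\end{algorithmic}
\end{algorithm}

The exponents have a simple origin. A sketch with $s$ rows occupies $M\approx sd_u$ bits and has relative error $\eta\approx\sqrt{d_u/s}$. It is applied only to the change in $v$, which grows by $\cO(\epsilon)$ per step. A sweep therefore serves about $1/\eta$ steps, at an amortized cost of $d_u\eta\approx d_u^2/\sqrt M$ calls per step.

\section{Theoretical Performance Analysis}

Throughout, $n=d_u+d_l$ and $\epsilon\in(0,1)$. The letters $c,C$ denote small and large universal constants. Norms are Euclidean or operator norms.

\subsection{Assumptions}\label{sec:asm}

We set all regularity constants to one. Other fixed constants are reduced to this case by rescaling $y$ and $f$.

\begin{assumption}[UL Objective]\label{as:f}
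The gradient $(\nabla_xf,\nabla_yf)$ is $1$-Lipschitz, $\|\nabla_yf\|\le1$, $|\ell(0)|\le1$, and $\ell(0)-\inf\ell\le1$.
\end{assumption}

\begin{assumption}[LL Solution]\label{as:y}
The solution $y^*(x)$ is unique and $\|y^*(0)\|\le1$. Its first and second derivatives have norm at most $1$, and its second derivative is $1$-Lipschitz.
\end{assumption}

After rescaling, Assumption~\ref{as:y} holds whenever $g(x,\cdot)$ is uniformly strongly convex and $g$ has bounded derivatives of orders two to four. It asks for one more derivative than \cite{qkl} asks of $\bar y$. On the other hand, we assume no regularity of $\bar y$ itself.

\begin{assumption}[Oracle]\label{as:o}
In one \emph{call}, the algorithm submits $x\in\Q=(2^{-b}\mathbb Z\cap[-2^b,2^b])^{d_u}$ and receives $\bar y(x)$ with $\|\bar y(x)-y^*(x)\|\le\delta$. It then chooses any $y\in\R^{d_l}$ and receives $f(x,y)$ and $\nabla f(x,y)$.
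\end{assumption}

\begin{definition}[Memory and $\epsilon$-Stationarity]
As in \cite{ws}, an \emph{$M$-bit algorithm} keeps a state in $\{0,1\}^M$ between calls. Its queries, next state and output are arbitrary measurable functions of the state, the call counter, random bits, and the data received so far in the current call. Let $T^\star(M)$ be the least $T$ such that some $M$-bit algorithm, making at most $T$ calls, outputs $x$ with $\|\nabla\ell(x)\|\le\epsilon$ with probability at least $2/3$ whenever Assumptions~\ref{as:f}--\ref{as:o} hold.
\end{definition}

Our lower bound also allows a free read-only random seed of unlimited length. Our algorithms do not use one.

\subsection{Main Complexity Results}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a universal $C_0$ such that the following holds under Assumptions~\ref{as:f}--\ref{as:o}, if $\delta\le(\epsilon/n)^{C_0}$ and $b\ge C_0\log_2(n/\epsilon)$. For every $\eta\in(0,1]$, \alg{} finds $x$ with $\|\nabla\ell(x)\|\le\epsilon$ with probability at least $1-e^{-8bd_u}$. It uses
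\[
\cO\Big(\frac{1+d_u\eta}{\epsilon^2}+\frac{d_u^2}{\eta\,\epsilon}\Big)\ \text{calls}\qquad\text{and}\qquad\cO\Big(\min\Big\{\frac{b^2d_u^2}{\eta^2},\ b\,d_un\Big\}\Big)\ \text{bits}.
\]
Estimating $\nabla\ell(x_t)$ by forward differences at every step uses $\cO(d_u\epsilon^{-2})$ calls and $\cO(bd_u)$ bits.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The next theorem is our main result.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal $c,C>0$ with the following property. Let $\delta\ge0$, $b\ge\log_2(n/\epsilon)$ and $d_u\ge Cb^4$. Let $m$ be an integer with $d_u\le m\le\max\{d_u,d_l\}$ and $\epsilon\le c\sqrt{d_u/m}$. Then
\begin{equation}\label{eq:lower}
T^\star(M)\ \ge\ \frac{c}{b^5\epsilon^2}\,\sqrt{\frac{d_u}{m}}\ \min\Big\{d_u,\frac{m^2}{M}\Big\}\qquad\text{for all }M\le\frac{c\,m\,d_u}{b}.
\end{equation}
Moreover, $T^\star(M)+1\ge c\,b^{-3}\epsilon^{-2}$ for every $M$. If $m\le d_l$, the hard instances have a quadratic LL objective $g(x,y)=\frac12\|y-\bar Ax\|^2$.
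\end{theorem}

The proof, in Appendix~\ref{app:lower}, has two parts. First, we build a UL objective that forces the learner to approximate $\widetilde\Omega(\epsilon^{-2}\sqrt{d_u/m})$ products $A^\top v_i$ in sequence, where $A$ is a Gaussian matrix with $m$ rows. Each $v_i$ appears only after the previous product has been found. Second, we show that each product costs $\widetilde\Omega(\min\{d_u,m^2/M\})$ calls, whatever $M$ bits about $A$ were kept. A white-box learner obtains the same product from one gradient of $g$.

From now on, a tilde hides fixed powers of $\log(n/\epsilon)$.

\begin{corollary}\label{cor:main}
Let $\epsilon\le d_u^{-3}$, $\delta\le(\epsilon/n)^{C_0}$, $b=\lceil C_0\log_2(n/\epsilon)\rceil$ and $d_u\ge Cb^4$.
\begin{enumerate}
\item[(a)] If $Cbd_u\le M\le\tO(d_u)$, then $T^\star(M)=\widetilde\Theta(d_u\epsilon^{-2})$.
\item[(b)] If $d_u^3\le M\le c\,d_ud_l/b$, then $T^\star(M)=\widetilde\Theta\big((1+d_u^2/\sqrt M)\,\epsilon^{-2}\big)$.
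\item[(c)] Let $M^\star=\min\{d_u(d_u+d_l),d_u^4\}$. Then $T^\star(M)=\cO(\epsilon^{-2})$ for $M\ge Cb^2M^\star$, while for $M\le M^\star$,
\[
T^\star(M)=\widetilde\Omega\Big(\epsilon^{-2}\sqrt{\min\{d_u,\ M^\star/M\}}\Big).
\]
\end{enumerate}
\end{corollary}

Consider methods that, like $\mathsf{LeGo\text{-}BiO}$, hold $\cO(d_u+d_l)$ numbers of $\cO(b)$ bits. If $d_l\le d_u$, part (a) shows that none of them removes the factor $d_u$ in the worst case. This includes the random-coordinate and block variants suggested in \cite{qkl}. If $d_l\ge b\,d_u^4$, part (c) shows that the same memory removes the factor entirely.

It is natural to ask whether the restriction $M\ge d_u^3$ in part (b) is an artifact of the proof. It is not.

\begin{theorem}[Below Cubic Memory]\label{thm:below}
For every $\theta\in(2,3)$ there is $\gamma_\theta>0$ such that, in the setting of Corollary~\ref{cor:main}, some algorithm with $\tO(d_u^\theta)$ bits needs only $\tO(d_u^{\,2-\theta/2-\gamma_\theta}\epsilon^{-2})$ calls.
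\end{theorem}

The proof is in Appendix~\ref{app:below}.

\section{Conclusion}

For smooth responses, the cost of not knowing the LL objective can be paid either in calls or in memory. With memory nearly linear in $d_u$, a factor $d_u$ in calls is unavoidable. With $\min\{d_u(d_u+d_l),d_u^4\}$ bits it disappears, and no polynomially smaller memory achieves this. From $d_u^3$ bits up to the size of the Jacobian, reusing a sketch is optimal up to logarithms.

\appendix

\section{Discussion}

\subsection{The Remaining Range}
We do not determine $T^\star(M)$ for all $M$. For $d_u\le M\le d_u^3$ and large enough $d_l$, the choice $m\approx b\sqrt{Md_u}$ in Eq.~\eqref{eq:lower} gives $\widetilde\Omega(d_u^{5/4}M^{-1/4}\epsilon^{-2})$. This is tight at both endpoints. In between, a polynomial gap separates it from Theorems~\ref{thm:upper} and~\ref{thm:below}. We have not optimized constants or logarithms.

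\subsection{The Oracle Model}
Our count charges UL evaluations as well as responses. Memory is charged between calls; holding the current response and gradient would add $\cO(bd_l)$ bits to the upper bounds.

The grid restriction can be traded for inexactness. Suppose that all real queries in $[-2^b,2^b]^{d_u}$ are allowed and $\delta\ge\sqrt{d_u}\,2^{-b}$. The oracle may then return the response at the nearest grid point. Lemma~\ref{lem:game} allows the response query and the UL query to differ, so the proof of Theorem~\ref{thm:lower} still applies.

If the response has only a Lipschitz Jacobian, the model contains ordinary zeroth-order optimization, through $d_l=1$ and $f(x,y)=y$. In that class $\Omega(d_u\epsilon^{-2})$ calls are needed in high dimension regardless of memory \cite{xy}.

\section{Supporting Lemmas}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$. Each of the two bounds fails with probability at most $e^{-t^2/2}$.
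\item[(F2)] A chi-squared variable with $k$ degrees of freedom is at most $k/2$ with probability at most $e^{-k/16}$.
\item[(F3)] If $q$ is uniform on the unit sphere of $\R^k$ and $\|e\|\le1$, then $\PP(\ip qe\ge t)\le e^{-kt^2/2}$ for $t>0$.
\item[(F4)] An average of $s$ independent centered variables with subexponential norm at most $1$ has $L^p$ norm at most $C\sqrt{p/s}$ for $1\le p\le s$.
\end{enumerate}

\begin{lemma}\label{lem:sketch}
With probability at least $1-e^{-8bd_u}$, the following hold for all $x,x',x''\in\Q$:
\[
\big\|J(x')^\top(S^\top S-I)(v(x)-v(x''))\big\|\le\eta\|v(x)-v(x'')\|,\qquad\big\|\mathcal H(x)[(S^\top S-I)v(x)]\big\|\le\eta.
\]
\end{lemma}

\begin{proof}
Assume $S\ne I$ and put $p=20bd_u$. For fixed unit vectors $e_1,e_2$, the variable $\ip{Se_1}{Se_2}-\ip{e_1}{e_2}$ is quadratic in the entries of $S$. Its $p$-th moment is therefore the same as under full independence, where (F4) applies. By Markov's inequality and the choice of $s$, its absolute value exceeds $\eta/2$ with probability at most $e^{-p}$.

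Let $e$ range over a $\frac14$-net of the unit sphere of $\R^{d_u}$ with at most $9^{d_u}$ points. Apply the bound, after normalization, to the pairs $(J(x')e,\ v(x)-v(x''))$ and $(\nabla^2y^*(x)[e,e],\ v(x))$. Since $|\Q|\le2^{4bd_u}$, the total failure probability is at most $2\cdot2^{12bd_u}9^{d_u}e^{-p}\le e^{-8bd_u}$. Passing from the net to the sphere loses at most a factor $2$.
\end{proof}

\begin{lemma}\label{lem:transpose}
For every $\gamma\in(0,1)$ there is $\gamma'\in(0,\gamma]$ such that the following holds for all $d=2^k$. There are at most $d^\gamma$ signed permutation matrices $Q_a$, scalars $c_a$ with $\sum_a|c_a|\le d^6$, and a linear map $\mathcal R$ of rank at most $2d^{2-\gamma'}$ such that
\[
B^\top=\sum_ac_aQ_aBQ_a^\top+\mathcal R(B)\qquad\text{for all }B\in\R^{d\times d}.
\]
\end{lemma}

\begin{proof}
Let $P_0=I$, $P_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $P_2=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $P_3=P_1P_2$. The map
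\[
B\mapsto\tfrac14\big(B-P_1BP_1^\top-P_2BP_2^\top+P_3BP_3^\top\big)
\]
fixes $P_3$ and annihilates $P_0,P_1,P_2$. Let $\mathcal N$ be the sum of its copies acting on the $k$ tensor factors. The matrices $Q_a=P_{a_1}\otimes\dots\otimes P_{a_k}$ form an orthogonal basis of $\R^{d\times d}$. If $|a|$ counts the indices equal to $3$, then $\mathcal N(Q_a)=|a|Q_a$ and $Q_a^\top=(-1)^{|a|}Q_a$.

Fix a small $\vartheta\in(0,\frac14]$. Let $j_0,\dots,j_0+D$ be the integers within $\vartheta k$ of $k/4$, so $D\le2\vartheta k$. The polynomial $p(j)=(-1)^{j_0}\sum_{i\le D}(-2)^i\binom{j-j_0}{i}$ equals $(-1)^j$ at these integers. (If there are none, take $p=0$.) Thus $\mathcal R(B)=B^\top-p(\mathcal N)(B)$ annihilates $Q_a$ whenever $\big||a|-k/4\big|\le\vartheta k$. By Hoeffding's inequality, its rank is at most $2e^{-2\vartheta^2k}4^k\le2d^{2-2\vartheta^2}$.

The map $p(\mathcal N)$ is a combination of conjugations by matrices $Q_a$ with at most $D$ nonidentity factors. There are at most $(3e/(2\vartheta))^{2\vartheta k}\le d^\gamma$ of these when $\vartheta$ is small. The sum of absolute coefficients is submultiplicative, and it is at most $2k$ for $\mathcal N-j$ with $0\le j\le k$. For $p(\mathcal N)$ it is therefore at most $\sum_i(4k)^i/i!\le d^6$. Take $\gamma'=\min\{\gamma,2\vartheta^2\}$.
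\end{proof}

The next lemma chooses a well-spread subspace orthogonal to given integer queries. The important point is that the density ratio in (iii) has exponent $brT$, which can be far smaller than the $bdT$ bits describing the queries. Let $\mathsf P$ be the law of a $d\times r$ matrix with independent entries equal to $1,-1,0$ with probabilities $\frac18,\frac18,\frac34$.

\begin{lemma}\label{lem:kernel}
Let $d\le2^b$ and $1\le r,T\le d/(2048b)$. For every $X\in\mathbb Z^{d\times T}$ with entries bounded by $4^b$, there is a law $\mathsf P_X$ on $\{0,\pm1\}^{d\times r}$ such that, for $Z\sim\mathsf P_X$:
\begin{enumerate}
\item[(i)] $X^\top Z=0$ and $\det(Z^\top Z)\ge(d/16)^r$ always;
\item[(ii)] $\E\|Z^\top e\|^2\le r\|e\|^2$ for all $e\in\R^d$;
\item[(iii)] $\mathsf P_X\le2^{6brT}\,\mathsf P$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be one column under $\mathsf P$. Its characteristic function $\varphi(\xi)=\prod_i\frac{3+\cos\xi_i}{4}$ is positive. With $\omega$ uniform on $[0,2\pi]^T$, Fourier inversion gives
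\[
\PP(X^\top z=t)=\E\big[\varphi(X\omega)e^{-\mathrm i\ip\omega t}\big]\le\E\,\varphi(X\omega)=\PP(X^\top z=0).
\]
The vector $X^\top z$ takes at most $(2d4^b+1)^T\le2^{5bT}$ values. Hence $\PP(X^\top z=0)\ge2^{-5bT}$.

Next, $-(\log(3+\cos t))''=\frac{1+3\cos t}{(3+\cos t)^2}\le\frac14$. So $-\partial_e^2\varphi\le-\varphi\,\partial_e^2\log\varphi\le\frac14\|e\|^2\varphi$, and
\[
\E\big[\ip ez^2\mathbf 1\{X^\top z=0\}\big]=-\E\,\partial_e^2\varphi(X\omega)\le\tfrac14\|e\|^2\,\PP(X^\top z=0).
\]
Let $\nu$ be the law of $z$ given $X^\top z=0$. We have shown that $\E_\nu zz^\top\preceq I/4$. By Chernoff's bound, $\nu(\|z\|^2\le d/8)\le2^{5bT}e^{-d/32}\le\frac14$. By Markov's inequality, the squared projection of $z$ onto a fixed subspace of dimension at most $r$ exceeds $d/16$ with $\nu$-probability at most $4r/d\le\frac14$. So the squared distance from $z$ to that subspace is at least $d/16$ with $\nu$-probability at least $\frac12$.

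Draw the columns of $Z$ in order from $\nu$, each conditioned on having squared distance at least $d/16$ from the span of its predecessors. This gives (i). Each conditioning at most doubles probabilities, which gives (ii) and (iii).
\end{proof}

Fix the universal constant $\rho\in(0,\frac1{27})$ by $(27\rho)^{1/40}=e^{-20}$. Call a subset of $\R^r$ \emph{small} if it is a union of at most $2^r$ balls of radius $\rho\sqrt{rd}$.

\begin{lemma}\label{lem:predict}
Let $m\ge100$. Let $A\in\R^{m\times d}$ be standard Gaussian, let $v\sim\mathcal N(0,I_m/m)$ be independent of $A$, and let $\Sigma=\Sigma(A)$ take at most $2^{rm}$ values. Fix vectors $(v_j)_{j\in I}$ with $|I|\le m/4$, and fix $Z\in\R^{d\times r}$ with $\det(Z^\top Z)\ge(d/16)^r$. Let $P$ project onto $\mathrm{range}(Z)^\perp$, and put
\[
G=AZ,\qquad Y=\big(AP,\ (G^\top v_j)_{j\in I}\big).
\]
Outside a set of values of $(\Sigma,Y,v)$ of probability at most $2e^{-m/32}$, the conditional law of $G^\top v$ given $(\Sigma,Y,v)$ gives mass at most $1/20$ to every small set.
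\end{lemma}

\begin{proof}
Let $\mu_0$ be the law of $G$ given $Y$, and let $\mu$ be its law given $(\Sigma,Y)$. Except with probability $e^{-m}$, the realized value of $\Sigma$ has conditional probability at least $2^{-rm}e^{-m}$ given $Y$. Fix such a pair $(\Sigma,Y)$, so that $\mu\le2^{rm}e^m\mu_0$. Call $v'\in\R^m$ \emph{predictable} if $\mu(G^\top v'\in U)>1/20$ for some small set $U$.

Put $p=\lfloor m/4\rfloor$. Suppose there are predictable vectors $v'_1,\dots,v'_p$, with small sets $U_1,\dots,U_p$, each at distance at least $\frac12$ from the span of its predecessors and of $(v_j)_{j\in I}$. The matrix $G$ is independent of $AP$, and its rows are independent with law $\mathcal N(0,Z^\top Z)$. So under $\mu_0$, given the earlier products, $G^\top v'_k$ is Gaussian with covariance at least $Z^\top Z/4$. Its density is at most $(64/(2\pi d))^{r/2}$. A small set has volume at most $2^r(2\pi e\rho^2d)^{r/2}$. The event $G^\top v'_k\in U_k$ thus has conditional $\mu_0$-probability at most $(27\rho)^r$.

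Under $\mu$, the expected number of these events exceeds $p/20$. So at least $p/40$ of them occur with $\mu$-probability at least $1/40$. A union bound over the set of events that occur gives
\[
\tfrac1{40}\le2^{rm}e^m\,2^p(27\rho)^{rp/40}=2^{rm}e^m2^pe^{-20rp}\le e^{-2m},
\]
where we used $p\ge m/5$. This is a contradiction.

Greedy selection therefore stops before $p$ vectors. Every predictable vector lies within $\frac12$ of one subspace of dimension at most $m/2$. Since $v$ is independent of $A$, (F2) shows that $v$ is predictable with probability at most $e^{-m/32}$.
\end{proof}

\section{Theoretical Analysis for \alg}\label{app:upper}

By Assumptions~\ref{as:f} and~\ref{as:y}, the map $x\mapsto(a(x),v(x))$ is $\sqrt2$-Lipschitz and $\nabla\ell$ is $3$-Lipschitz. We work on the event of Lemma~\ref{lem:sketch}. That event covers all grid points, so the dependence of the iterates on $S$ causes no difficulty.

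\subsection{The Gradient Approximation Error}

\begin{lemma}\label{lem:error}
If $x,x',x^\circ\in\Q$ and both $x,x'$ are within $\eta$ of $x^\circ$, then $\|\nabla\ell(x)-h(x)\|\le5\eta\|x-x'\|$.
\end{lemma}

\begin{proof}
Subtracting Eq.~\eqref{eq:est} from Eq.~\eqref{eq:hyper} gives
\begin{equation}\label{eq:split}
\nabla\ell(x)-h(x)=\int_0^1\big(\mathcal H(x'+t(x-x'))[v(x)]-H\big)(x-x')\,dt+J(x')^\top(I-S^\top S)(v(x)-v(x')).
\end{equation}
In the integrand, moving the base point to $x^\circ$ changes the matrix by at most $\eta$. Replacing $v(x)$ by $v(x^\circ)$ changes it by at most $\sqrt2\eta$, and inserting $S^\top S$ by at most $\eta$. So the integral has norm at most $(2+\sqrt2)\eta\|x-x'\|$. The last term has norm at most $\sqrt2\eta\|x-x'\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Precision.} Each step has length at most $\epsilon/5$, so the whole path has length at most $10/\epsilon$. Also $s\le d_l$ and $\|S\|\le\sqrt{d_l}$. All quantities used by the algorithm are therefore bounded by a fixed polynomial in $n/\epsilon$. We store each to absolute error $2^{-b}$ in $\cO(b)$ bits.

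Let the difference step $\tau$ be a power of two with $\tau^3\ge\max\{\delta,2^{-b}\}$. Each first or second difference quotient has error $(\tau+(\delta+2^{-b})\tau^{-2})\,\mathrm{poly}(n/\epsilon)$. Hence $\|h_t-h(x_t)\|\le\tau\,\mathrm{poly}(n/\epsilon)$. For large $C_0$ we can choose $\tau$ so that this is at most $\epsilon/8$, and rounding an iterate changes $\ell$ by at most $\epsilon^2/48$. The anchor rules and Lemma~\ref{lem:error} now give
\[
\|h_t-\nabla\ell(x_t)\|\le5\epsilon/64+\epsilon/8\le\epsilon/4.
\]

\emph{Descent.} A returned point satisfies $\|\nabla\ell(x_t)\|\le\epsilon$. At any other step, $\ip{\nabla\ell(x_t)}{h_t/\|h_t\|}\ge\epsilon/2$, and so
\[
\ell(x_{t+1})-\ell(x_t)\le-\frac{\epsilon^2}{12}+\frac32\cdot\frac{\epsilon^2}{36}+\frac{\epsilon^2}{48}=-\frac{\epsilon^2}{48}.
\]
The initial gap is at most $1$, so the algorithm returns before the loop ends.

\emph{Resources.} By the bound on the path length, $x^\circ$ is set $\cO(1/(\eta\epsilon))$ times. The anchor $x'$ is set $\cO(\eta/\epsilon^2)$ further times. This gives the bound on calls. The state consists of $\cO(d_u(d_u+s))$ numbers and the seed, which gives the bound on memory. For the last claim, let $h_t$ be the forward-difference estimate of $\nabla\ell(x_t)$ and use the same descent argument. \qed

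\subsection{Proof of Theorem~\ref{thm:below}}\label{app:below}

Let $d$ be the least power of two with $d\ge d_u$. Put $\gamma=(3-\theta)/3$ and take $\gamma'$ from Lemma~\ref{lem:transpose}. Set $\eta_2=d^{1-\theta/2}$ and $\eta_1=\eta_2d^{-\gamma'/2}$, and draw sketches $S_1,S_2$ with these parameters. Run Algorithm~\ref{alg} with $S_1$ and $\eta_1$, with two changes.

First, do not store $S_1J(x')$. Pad it with zeros and split it into $\cO(b\eta_1^{-2})$ blocks $B$ of size $d\times d$. For each block, store the at most $2d^{2-\gamma'}$ inner products $\ip B{Q_a}$ that determine $\mathcal R(B)$. They can be accumulated column by column during the sweep. Store $S_2J(x')$ in full. The memory is $\tO(d^{2-\gamma'}\eta_1^{-2}+d^2\eta_2^{-2})=\tO(d^\theta)$.

By Lemma~\ref{lem:transpose}, $B^\top\xi=\sum_ac_aQ_aB(Q_a^\top\xi)+\mathcal R(B)\xi$. Each product $B(Q_a^\top\xi)$ is obtained from a finite difference of sketched responses at $x'$, and the sum is accumulated term by term. So one product with $(S_1J(x'))^\top$ costs $\cO(b\eta_1^{-2}d^\gamma)$ calls. Numerical errors are amplified only by a fixed polynomial, which is covered by the choice of $C_0$.

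Second, keep a third anchor $x''$. Reset it to $x_t$ whenever $x'$ is reset or $\|x_t-x''\|>\epsilon/(64\eta_2)$. Replace the third term of Eq.~\eqref{eq:est} by
\[
(S_1J(x'))^\top S_1\big(v(x'')-v(x')\big)+(S_2J(x'))^\top S_2\big(v(x)-v(x'')\big),
\]
and recompute the first summand only when $x''$ is reset. By Eq.~\eqref{eq:split} and Lemma~\ref{lem:sketch}, the error before numerical effects is at most $(2+3\sqrt2)\epsilon/64\le\epsilon/8$. The descent argument is unchanged. The number of calls is
\[
\tO\Big(\frac{1+d\eta_1+\eta_2\eta_1^{-2}d^\gamma}{\epsilon^2}+\frac{d^2}{\eta_1\epsilon}\Big).
\]
Here $d\eta_1=d^{2-\theta/2-\gamma'/2}\ge1$. Also $\eta_2\eta_1^{-2}d^\gamma=d^{\theta/2-1+\gamma+\gamma'}\le d\eta_1$, because $\gamma+\frac32\gamma'\le3-\theta$. The last term is $\cO(\epsilon^{-2})$ because $\epsilon\le d_u^{-3}$. Take $\gamma_\theta=\gamma'/2$. \qed

\section{Theoretical Analysis for the Lower Bound}\label{app:lower}

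\subsection{The Cost of One Adjoint Product}

Let $m\ge d$, $d\le2^b$ and $b\le r\le d/(2048b)$ be integers. In this appendix we put
\begin{equation}\label{eq:params}
s=\Big\lfloor\frac d{256b}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{\min\{d,m/r\}}{2048b}\Big\rfloor.
\end{equation}
Then $T_0\ge1$ and $r+T_0\le s/2$.

Let $A$ and $v$ be as in Lemma~\ref{lem:predict}. Fix at most $4^b$ vectors $v_j\in\R^m$, and call $u_j=A^\top v_j/\sqrt d$ the \emph{old keys}. A family of keys is \emph{spread} if any $s$ or fewer of them form a matrix with least singular value at least $\frac14$.

In the \emph{adjoint game}, a deterministic player receives $v$ and advice $\Sigma(A)$ that takes at most $2^{rm}$ values. In each of $T_0$ rounds, it adaptively chooses $\xi_t\in\mathbb Z^d$ with $\|\xi_t\|_\infty\le4^b$, and $w_t\in\R^d$. It receives $A\xi_t$ and all pairs $(j,u_j)$ with $\|w_t-u_j\|\le\rho/2$. Finally, it outputs a list $\mathcal L$ of at most $T_0+1$ points. It \emph{wins} if one of them is within $\rho/2$ of $A^\top v/\sqrt d$.

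\begin{lemma}\label{lem:game}
The probability that the player wins and the old keys are spread is at most $1/10$.
\end{lemma}

\begin{proof}
Call this probability $p_{\rm win}$. Let $X=(\xi_1,\dots,\xi_{T_0})$, a function of $(A,v)$. For each $Z$, let $E_Z$ be the event that $(AZ)^\top v$ is within $\rho\sqrt{rd}$ of a point of $\sqrt d\,Z^\top\mathcal L$. These balls form a small set, since $T_0+1\le2^r$.

On a win, some $\hat u\in\mathcal L$ has $\|A^\top v-\sqrt d\,\hat u\|\le\rho\sqrt d/2$. By Lemma~\ref{lem:kernel}(ii) and Markov's inequality, $E_Z$ then holds with probability at least $\frac34$ over $Z\sim\mathsf P_X$. Hence
\begin{equation}\label{eq:win}
\tfrac34\,p_{\rm win}\le\sum_Z\E\big[\mathsf P_X(Z)\,\mathbf 1\{E_Z\}\,\mathbf 1\{\text{spread}\}\big].
\end{equation}

\emph{Replaying the game.} Fix $Z$ with $\det(Z^\top Z)\ge(d/16)^r$, and define $P$ and $G=AZ$ as in Lemma~\ref{lem:predict}. We replay the game from $(\Sigma,AP,v)$, requesting products $G^\top v_j$ when they are needed. In round $t$, abort if $Z^\top\xi_t\ne0$. Otherwise $A\xi_t=AP\xi_t$ is known. The vectors $Pu_j$ are also known, and we request $G^\top v_j$ for every $j$ with $\|P(w_t-u_j)\|\le\rho/2$. Together with $Pu_j$, this determines $u_j$. Every key within $\rho/2$ of $w_t$ is among those requested. So the replay reproduces the game unless it aborts, and if it aborts then $\mathsf P_X(Z)=0$.

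Let $I^*$ be the set of requested indices. If the keys are spread, then $|I^*|<s$. Indeed, each requested key is within $\rho/2$ of the span of the columns of $Z$ and the points $w_t$. That span has dimension at most $s/2$. By the Eckart--Young theorem, $s$ spread keys have total squared distance at least $s/32$ from it, which exceeds $s\rho^2/4$.

\emph{Changing measure.} For each index set $I$ with $|I|\le s$, define
\[
W_{Z,I}=\mathsf P_X(Z)\,\mathbf 1\{I^*=I\},\qquad Y_I=\big(AP,\ (G^\top v_j)_{j\in I}\big).
\]
The variable $W_{Z,I}$ is a function of $(\Sigma,Y_I,v)$. To compute it, run the replay and return $0$ if it aborts, requests an index outside $I$, or leaves an index of $I$ unrequested. In the remaining case the replay yields both $X$ and $\mathcal L$. Condition on $(\Sigma,Y_I,v)$ and apply Lemma~\ref{lem:predict}, using Lemma~\ref{lem:kernel}(iii) on its exceptional set. This gives
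\[
\E\big[W_{Z,I}\mathbf 1\{E_Z\}\big]\le\tfrac1{20}\E\,W_{Z,I}+2^{6brT_0}\,\mathsf P(Z)\cdot2e^{-m/32}.
\]
We have $\sum_{Z,I}W_{Z,I}\le\sum_Z\mathsf P_X(Z)=1$. By Eq.~\eqref{eq:params}, the number of sets $I$ is at most $(4^b+1)^s\le e^{m/128}$, and $2^{6brT_0}\le e^{m/128}$. Summing over $Z$ and $I$ bounds the right side of Eq.~\eqref{eq:win} by $\frac1{20}+2e^{-m/64}\le\frac3{40}$.
\end{proof}

\subsection{The Hard Upper-Level Objective}

We need a chain with many more stages than dimensions. We place the stages at the leaves of a binary tree and record progress in one register per height, as in a binary counter.

Assume $d_u\ge Cb^4$. Let $d=\lfloor d_u/4\rfloor\le m$ and $\kappa=\sqrt{m/d}$. Let $0\le L\le2b$ be an integer, and put $N=2^L$ and $n_0=\lfloor d/(L+1)\rfloor$. The UL variable is $x=(w,z_0,\dots,z_L)$, with $w\in\R^d$ and $z_j\in\R^{n_0}$. It uses at most $2d$ coordinates. Draw a standard Gaussian $A\in\R^{m\times d}$ and independent $v_1,\dots,v_N\sim\mathcal N(0,I_m/m)$. The response and the keys are
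\[
y_0^*(x)=Aw/\sqrt m,\qquad u_i=A^\top v_i/\sqrt d.
\]
Note that $\kappa\ip{v_i}{y_0^*(x)}=\ip{u_i}w$.

Fix smooth functions on $\R$ with compactly supported derivatives, as follows. The first four are nondecreasing and $\chi$ is nonincreasing.
\begin{itemize}
\item $\sigma=0$ on $(-\infty,2]$ and $\sigma=1$ on $[3,\infty)$.
\item $0\le\Psi\le8$, $\Psi=0$ on $(-\infty,1]$, and $\Psi'\ge4$ on $[2,3]$.
\item $0\le\Phi\le20$ and $\Phi'\ge4$ on $[-1,3]$.
\item $|\phi|\le8$, $\phi'\le1$, and $\phi(t)=t$ on $[-6,6]$.
\item $\chi=1$ on $(-\infty,\rho^2/16]$ and $\chi=0$ on $[\rho^2/4,\infty)$.
\end{itemize}
Let $R=C_R(L+1)$ for a large universal $C_R$, and let $\pi(z)=(1-\sigma(2\|z\|^2/R^2))z$. Then $\pi(z)=z$ for $\|z\|\le R$, and $\|\pi\|\le2R$. The first two derivatives of $\pi$ are bounded by a constant independent of $R$.

Take the complete binary tree with leaves $1,\dots,N$ from left to right, at height $0$. Write $\nu0$ and $\nu1$ for the left and right children of $\nu$. Each node $\nu$ has a \emph{switch} $\beta_\nu$, and each internal node has a second switch $\alpha_\nu$. A switch $t$ at height $j$ has its own independent uniform unit vector $q_t\in\R^{n_0}$, and its value is $t=\ip{q_t}{\pi(2^{-j/2}z_j)}$. Its \emph{trigger} $\gamma_t\in[0,1]$ is defined, for leaves $i$ and internal nodes $\nu$, by
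\[
\gamma_{\beta_i}=\chi(\|w-u_i\|^2),\qquad\gamma_{\alpha_\nu}=\sigma(\beta_{\nu0}),\qquad\gamma_{\beta_\nu}=\sigma(\beta_{\nu1}).
\]
Put $E_t=\Psi(t)+\gamma_t\Phi(t)\in[0,28]$ and $B_j=56(j+1)2^j$, so that $B_j=2B_{j-1}+56\cdot2^j$. For leaves $i$ and nodes $\nu$ of height $j\ge1$, define
\begin{align}
F_i&=\kappa\,\phi(\ip{v_i}y)+6+E_{\beta_i},\nonumber\\
F_\nu&=(1-\sigma(\alpha_\nu))F_{\nu0}+\sigma(\alpha_\nu)(F_{\nu1}+B_{j-1})+2^j(E_{\alpha_\nu}+E_{\beta_\nu}).\label{eq:rec}
\end{align}
Finally, let $f_0(x,y)=\frac12\|x\|^2-F_{\rm root}$ and $\ell_0(x)=f_0(x,y_0^*(x))$.

Let $\mathcal E$ be the event that $\|A\|\le3\sqrt m$, that $\|v_i\|,\|u_i\|\le2$ for all $i$, that the keys are spread, and that $|\ip{q_t}{q_{t'}}|\le1/(4R)$ for all $t\ne t'$.

\begin{lemma}\label{lem:reg}
We have $\PP(\mathcal E)\ge9/10$. On $\mathcal E$,
\[
\|\nabla^2f_0\|\le C\kappa(L+1)^2,\qquad\|\nabla_yf_0\|\le2\kappa,\qquad-B_L-2\le\inf\ell_0\le\ell_0(0)\le0.
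\]
If $\kappa=1$, then also $\inf f_0\ge-B_L$.
\end{lemma}

\begin{proof}
By (F1), the norm conditions fail with probability at most $CNe^{-cd}$. Fix at most $s$ indices. By (F1), the matrix of their $v_i$ has least singular value at least $\frac12$. So does the restriction of $A^\top/\sqrt d$ to their span. These two statements fail with total probability at most $2e^{-d/32}$, and there are at most $e^{d/128}$ index sets. By (F3), the inner-product conditions fail with probability at most $CN^2e^{-n_0/(32R^2)}$. This is small, since $n_0/R^2\ge cd_u/b^3$ is a large multiple of $b$.

Let $K_j^{(k)}$ be the supremum of $\|\nabla^kF_\nu\|$ over all points and all nodes of height $j$. Then $K_0^{(k)}\le C\kappa$ for $k\le2$. For $k=1,2$, a switch at height $j$ has $k$-th derivative $\cO(2^{-jk/2})$. Since Eq.~\eqref{eq:rec} takes a convex combination of the children, we have $K_j^{(0)}\le8\kappa+B_j$ and
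\begin{align*}
K_j^{(1)}&\le K_{j-1}^{(1)}+C2^{-j/2}(\kappa+B_j),\\
K_j^{(2)}&\le K_{j-1}^{(2)}+C2^{-j/2}K_{j-1}^{(1)}+C2^{-j}(\kappa+B_j).
\end{align*}
Hence $K_j^{(1)}\le C\kappa(j+1)2^{j/2}$ and $K_j^{(2)}\le C\kappa(j+1)^2$.

The vector $\nabla_yF_{\rm root}$ is a convex combination of the vectors $\kappa\phi'v_i$, so its norm is at most $2\kappa$. When $y=y_0^*(x)$, induction gives $F_\nu\le2\|w\|+B_j$, and so $\ell_0\ge-2-B_L$. At the origin, all $F_\nu$ are nonnegative. If $\kappa=1$, then $F_i\le42\le B_0$ for every $y$, and so $F_{\rm root}\le B_L$.
\end{proof}

\begin{lemma}\label{lem:stat}
On $\mathcal E$, if $\|\nabla\ell_0(x)\|\le\rho/4$, then $\beta_{\rm root}>3$.
\end{lemma}

\begin{proof}
Let $\omega_\nu$ be the product of the weights $\sigma(\alpha)$ or $1-\sigma(\alpha)$ along the path from the root to $\nu$. At each height these numbers are nonnegative and sum to one. With $c_i=-2\omega_i\chi'(\|w-u_i\|^2)\Phi(\beta_i)\ge0$, we have
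\begin{equation}\label{eq:gradw}
\nabla_w\ell_0=w-\sum_i\omega_i\,\phi'\big(\ip{u_i}w/\kappa\big)\,u_i+\sum_ic_i(w-u_i).
\end{equation}
Therefore $(1+\sum_ic_i)\|w\|\le2(1+\sum_ic_i)+\frac14$. It follows that $|\ip{u_i}w|<6$ for all $i$, so $\phi$ acts as the identity. Thus $0\le F_i\le B_0$, and by induction $0\le F_\nu\le B_j$ at height $j$.

Regard the switches as free variables. For a switch $t$ of a node $\nu$ of height $j$, put $\theta_t=2^{-j}\partial F_{\rm root}/\partial t$. It equals $\omega_\nu(\Psi'(t)+\gamma_t\Phi'(t))$ plus at most one further term:
\begin{itemize}
\item if $t=\alpha_\nu$, the term is $2^{-j}\omega_\nu\sigma'(t)(F_{\nu1}+B_{j-1}-F_{\nu0})$;
\item if $t=\beta_\nu$ and $\nu$ has a parent $\nu'$, it is $2\omega_{\nu'}\sigma'(t)\Phi(t')$, where $t'$ is the switch that $t$ triggers.
\end{itemize}
All these terms are nonnegative. The sum of the $\theta_t$ at any one height is at most $C(L+1)$, with $C$ independent of $C_R$. For $\zeta_j=2^{-j/2}z_j$,
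\[
2^{-j/2}\nabla_{z_j}\ell_0=\zeta_j-\nabla\pi(\zeta_j)^\top\sum_{t\text{ at height }j}\theta_tq_t .
\]
For large $C_R$, we get $\sum_t\theta_t\le R$ and $\|\zeta_j\|<R$. So $\pi$ is the identity near $\zeta_j$. Taking the inner product with $q_t$ gives $t\ge\theta_t-\frac14-\frac14$. In particular, every switch of a node with $\omega_\nu=1$ satisfies $t\ge\Psi'(t)+\gamma_t\Phi'(t)-\frac12$. Such a switch has $t\ge-\frac12$, and
\begin{equation}\label{eq:latch}
t\notin[2,3],\qquad\text{and}\qquad t>3\ \text{ if }\gamma_t=1.
\end{equation}

The root has weight one. By Eq.~\eqref{eq:latch}, an internal node of weight one has $\sigma(\alpha_\nu)\in\{0,1\}$, and so it has a child of weight one. We thus reach a leaf $i$ with $\omega_i=1$. Eq.~\eqref{eq:gradw} becomes $\nabla_w\ell_0=(1+c_i)(w-u_i)$. So $\|w-u_i\|\le\rho/4$, the trigger of $\beta_i$ equals one, and $\beta_i>3$.

Now climb back along the path. Suppose that the child of $\nu$ on the path has $\beta>3$. If it were the left child, Eq.~\eqref{eq:latch} would give $\alpha_\nu>3$, and that child would have weight zero. So it is the right child, and Eq.~\eqref{eq:latch} gives $\beta_\nu>3$. By induction, $\beta_{\rm root}>3$.
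\end{proof}

Order the switches recursively: first the left subtree of $\nu$, then $\alpha_\nu$, then the right subtree, then $\beta_\nu$. The last switch is $\beta_{\rm root}$. Call a switch \emph{$i$-late} if it is $\beta_i$ or comes after $\beta_i$. Define $f^{(i)}$ from $f_0$ by replacing all $i$-late switches, and the trigger of $\beta_i$, by $0$.

\begin{lemma}\label{lem:hide}
The function $f^{(i)}$ does not involve $u_i$, any $v_k$ or $u_k$ with $k>i$, or the vector $q_t$ of any $i$-late switch. If $\|w-u_i\|>\rho/2$ and all $i$-late switches are less than $1$ at $x$, then $f_0=f^{(i)}$ near $(x,y)$ for every $y$.
\end{lemma}

\begin{proof}
For an $i$-late switch $t$, both $\sigma(t)$ and $\Psi(t)$ vanish in $f^{(i)}$, and they vanish in $f_0$ near such a point. The only other occurrence of $t$ is in $\gamma_t\Phi(t)$. For $t=\beta_i$, the trigger vanishes. For a switch of an internal node, the trigger is $\sigma$ of the preceding switch, which is also $i$-late. Finally, a leaf $k>i$ is the first leaf in the right subtree of some node $\nu$. The switch $\alpha_\nu$ is $i$-late and $\sigma(\alpha_\nu)$ is a factor of $\omega_k$. So the whole term $F_k$ drops out.
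\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The oracle returns exact responses. Steps 1--3 treat the linear response in $\R^m$, for any $m\ge d$. Unused coordinates of $x$ are ignored and unused coordinates of the response are zero. This proves the theorem when $m\le d_l$.

\emph{Step 1: scaling.} Put $\lambda=C'\kappa(L+1)^2\epsilon$ for a large universal $C'$, and put $\Lambda=4\lambda\epsilon/\rho$. Define
\[
f(x,y)=\Lambda f_0(x/\lambda,\,3y/\lambda),\qquad y^*(x)=\bar Ax=Aw/(3\sqrt m),\qquad g(x,y)=\tfrac12\|y-\bar Ax\|^2.
\]
Then $\ell(x)=\Lambda\ell_0(x/\lambda)$. Let $L\ge0$ be the largest integer with $\Lambda(B_L+2)\le1$. It exists because $\kappa\epsilon$ is small, and it satisfies
\[
c\,\kappa^{-1}b^{-3}\epsilon^{-2}\le N\le\epsilon^{-2}\le4^b .
\]
On $\mathcal E$, Lemma~\ref{lem:reg} shows that Assumptions~\ref{as:f} and~\ref{as:y} hold, with $\|\nabla_yf\|\le24\kappa\epsilon/\rho\le1$. Also, $\|\nabla\ell(x)\|\le\epsilon$ if and only if $\|\nabla\ell_0(x/\lambda)\|\le\rho/4$. We now work in the units of $f_0$. The $w$-block of each query is then a fixed scalar times an integer vector with entries bounded by $4^b$.

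\emph{Step 2: an idealized run.} Consider an algorithm that makes at most $T\le Nd$ calls and succeeds with probability at least $2/3$ on each instance in $\mathcal E$. Regard all its random bits as one seed. Its \emph{points} are its queries and its output.

The idealized run starts in stage $1$. Suppose a point is presented in stage $i$. If $\|w-u_i\|\le\rho/2$, stage $i$ ends and the same point is presented in stage $i+1$. Otherwise the point is \emph{settled} in stage $i$. If it is a query, it is answered with the true response and with $f^{(i)}$. The run stops when stage $N$ ends or the output is settled.

Fix a switch $t$ and a time. Consider the event that the point at that time is settled in a stage $i$ for which $t$ is $i$-late. By Lemma~\ref{lem:hide}, neither this event nor the point on this event depends on $q_t$. By (F3) and a union bound, except with probability
\[
3N(T+1)e^{-n_0/(8R^2)}\le1/10,
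\]
every point settled in a stage $i$ has all its $i$-late switches below $1$. In that case Lemma~\ref{lem:hide} shows that the real and idealized runs agree until the latter stops. A settled output has $\beta_{\rm root}<1$, and so on $\mathcal E$ it fails by Lemma~\ref{lem:stat}. Hence
\begin{equation}\label{eq:allend}
\PP(\mathcal E\text{ holds and all }N\text{ stages end})\ge\tfrac23\cdot\tfrac9{10}-\tfrac1{10}=\tfrac12 .
\end{equation}
Spread keys are more than $\rho$ apart, so one point ends at most one stage. Therefore $T+1\ge N$, whatever $M$ is. Taking $m=d$ gives the second claim of the theorem.

\emph{Step 3: most stages are slow.} Set $r=b+\lceil M/m\rceil$. The hypotheses give $r\le d/(2048b)$. Take $T_0$ from Eq.~\eqref{eq:params}, and call a stage \emph{fast} if it starts and then ends after at most $T_0$ answered calls.

Fix $i$, and condition on the seed, on all $q_t$, and on $v_1,\dots,v_{i-1}$. Let $\Sigma$ consist of the state and the call counter when stage $i$ starts, or of a special symbol if it never starts. By Lemma~\ref{lem:hide}, $\Sigma$ is a function of $A$ alone. It takes at most $2^M(T+1)+1\le2^{rm}$ values.

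A player in the adjoint game, with $v=v_i$ and old keys $u_1,\dots,u_{i-1}$, can continue the algorithm against $f^{(i)}$ for $T_0$ calls. Each response is a multiple of a product $A\xi_t$. The value and gradient of $f^{(i)}$ depend on $A$ only through old keys within $\rho/2$ of the queried $w$. The player lists the $w$-blocks of the first $T_0+1$ points, or of all remaining points if the algorithm halts sooner. It wins whenever stage $i$ is fast.

By Lemma~\ref{lem:game}, $\PP(\mathcal E\text{ holds and stage }i\text{ is fast})\le1/10$. By Markov's inequality, the probability that $\mathcal E$ holds and at least $N/2$ stages are fast is at most $1/5$. Comparing with Eq.~\eqref{eq:allend}, some run completes more than $N/2$ stages that are not fast. Since $r\le3\max\{b,M/m\}$,
\[
T\ \ge\ \frac{NT_0}2\ \ge\ \frac c{\kappa b^3\epsilon^2}\cdot\frac{\min\{d,m^2/M\}}{b^2}.
\]
This is Eq.~\eqref{eq:lower}. It also holds if $T>Nd$, since $T_0\le d$.

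\emph{Step 4: the case $d_l<d_u$.} Here $m=d_u$ in the statement, and a scalar response suffices. Let $\Gamma$ be a large universal constant. Let $(f_1,\bar A,\ell_1)$ be the instance of Step 1 with $m=d$ and accuracy $\epsilon_1=4\Gamma\epsilon$. Then $\|\nabla_yf_1\|\le C\epsilon_1$ and $-1\le\inf f_1\le f_1(0,0)\le0$.

Add a UL block $p\in\R^d$, so that at most $3d\le d_u$ coordinates are used. Let $\psi(e)=c_\psi(\sqrt{1+\|e\|^2}-1)$ and define
\[
y^*(x,p)=\psi(p-\bar Ax),\qquad g=\tfrac12\big(y-y^*(x,p)\big)^2,\qquad f(x,p,y)=y+f_1(x,p)/\Gamma .
\]
For a small universal $c_\psi>0$, Assumptions~\ref{as:f} and~\ref{as:y} hold. A call to this instance is simulated by one call to the old instance at $x$, with $p$ as the second argument of $f_1$. No extra memory is needed.

Suppose that $\|\nabla\ell(x,p)\|\le\epsilon$, and put $e=p-\bar Ax$. The $p$-component of the gradient gives $\|\nabla\psi(e)\|\le\epsilon+C\epsilon_1/\Gamma\le C''\epsilon$, with $C''$ independent of $\Gamma$. Hence $\|e\|\le2C''\epsilon/c_\psi\le\epsilon_1/4$ when $\epsilon$ is small and $\Gamma$ is large. Moreover,
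\[
\nabla_x\ell+\bar A^\top\nabla_p\ell=\Gamma^{-1}\big(\nabla_xf_1+\bar A^\top\nabla_pf_1\big)(x,p).
\]
Therefore $\|\nabla\ell_1(x)\|\le\sqrt2\,\Gamma\epsilon+\sqrt2\|e\|\le\epsilon_1$. An algorithm for the new instances thus solves the old ones to accuracy $\epsilon_1$. Steps 2 and 3 give both claims, with different universal constants. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

\emph{Upper bounds.} Part (a) is the last claim of Theorem~\ref{thm:upper}. For part (b), take $\eta=\max\{1/d_u,\ Cbd_u/\sqrt M\}\le1$. For part (c), take $\eta=1/d_u$. In both cases $d_u^2/(\eta\epsilon)\le d_u^3/\epsilon\le\epsilon^{-2}$.

\emph{Lower bounds.} Theorem~\ref{thm:lower} gives $T^\star(M)=\widetilde\Omega(\epsilon^{-2})$ for all $M$. Combining this with Eq.~\eqref{eq:lower} at $m=d_u$ gives $\widetilde\Omega(\epsilon^{-2}\min\{d_u,d_u^2/M\})$ for all $M$, which proves (a).

For (b) and (c), let $\bar m=\min\{\max\{d_u,d_l\},d_u^3\}$, so that $d_u\bar m\le M^\star\le2d_u\bar m$. Every integer $m\in[d_u,\bar m]$ satisfies the accuracy condition of Theorem~\ref{thm:lower}. There are three cases.
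\begin{itemize}
\item Suppose $M>cd_u\bar m/b$. Then the bound $\widetilde\Omega(\epsilon^{-2})$ proves (c). Under the hypothesis of (b), this case forces $\bar m=d_u^3$, and the same bound proves (b).
\item Suppose $M\le cd_u\bar m/b$ and $\bar m\le d_u^2$. This cannot occur in (b). Taking $m=\bar m$ gives $\widetilde\Omega(\epsilon^{-2}\min\{\sqrt{d_u},\,d_u\bar m/M\})$, which implies (c).
\item Suppose $M\le cd_u\bar m/b$ and $\bar m>d_u^2$. Take $m=\max\{d_u^2,\lceil bM/(cd_u)\rceil\}\le\bar m$. Then $m^2/M\ge d_u$, and Eq.~\eqref{eq:lower} gives $\widetilde\Omega(\epsilon^{-2}\min\{\sqrt{d_u},\,d_u^2/\sqrt M\})$. This implies (c). It also implies (b), where $M\ge d_u^3$. \qed
\end{itemize}

\end{document}
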